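\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\Q}{\mathcal Q}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ex}{ex}

\title{Tight Approximation Results for Multiple Knapsack\\ with a Common Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study {\sc matroid multiple knapsack} (MMK). Items with values and weights are packed into $m$ knapsacks of arbitrary capacities. The content of each knapsack must be independent in a \emph{local} matroid, common to all knapsacks, and the set of all packed items must be independent in a \emph{global} matroid. Both matroids are arbitrary and are given by independence oracles, and $m$ is part of the input. For $m=1$ this is {\sc budgeted matroid intersection}. For general $m$, the best previous ratio that we know of is $1-1/e-\eps$, even without the global matroid.

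We give a deterministic \emph{efficient polynomial-time approximation scheme} (EPTAS) for MMK, which extends to any fixed number of distinct local matroids. Known lower bounds exclude a fully polynomial scheme, so this determines the approximability of the problem. The proof also shows that the integrality gap of the configuration LP tends to $1$ when every knapsack has many identical copies, for any number of local matroids.

Without the global matroid, we obtain a randomized $(1-1/e-\eps)$-approximation for monotone submodular objectives, in polynomial time for every fixed $\eps$. The constant $1-1/e$ is optimal. Finally, if each knapsack is constrained by two local matroids, then there is no PTAS already for two knapsacks, unless $\mathrm P=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

A \emph{matroid} $\M=(E,\mathcal I)$ consists of a finite set $E$ and a nonempty family $\mathcal I$ of \emph{independent} subsets. The family is closed under taking subsets, and an independent set can always be enlarged by some element of any larger independent set. Matroids express requirements such as a limit on the number of tasks on a server, a ban on storing two replicas of a file together, or the absence of cycles in a network.

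Choosing \emph{one} valuable set subject to a matroid and a linear constraint is now well understood for general matroids. Doron-Arad, Shachnai and Shmerler~\cite{DSS26} gave an EPTAS for every nontrivial variant of this problem, and no such variant has an FPTAS~\cite{DKS24}. Allocation problems, however, usually ask for \emph{many} disjoint sets, one for each server or machine. In the absence of matroids this is {\sc multiple knapsack}, which also has an EPTAS~\cite{Jan09}. We show that an EPTAS still exists when both difficulties are present.

\subsection{The Problem}

An instance $I$ of MMK consists of a set $E$ of $n$ items, values and weights $v,w:E\to\mathbb Q_{\ge0}$, a matroid $\N$ on $E$, and $m$ knapsacks. Knapsack $i$ has a capacity $L_i\ge0$ and a matroid $\M_i$ on $E$, taken from a given list of $K$ matroids. The main case is $K=1$. All matroids are accessed through independence oracles, and $|I|$ denotes the encoding size of the rest of the input.

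A \emph{configuration} of knapsack $i$ is a set $S$ that is independent in $\M_i$ and satisfies $w(S):=\sum_{e\in S}w_e\le L_i$. A \emph{solution} consists of pairwise disjoint configurations $S_1,\dots,S_m$ whose union is independent in $\N$. The goal is to maximize $\sum_i v(S_i)$, and $\OPT$ denotes the optimum. The following problems are special cases.
\begin{itemize}
\item For $m=1$ we obtain {\sc budgeted matroid independent set} and {\sc budgeted matroid intersection}.
\item Free matroids give {\sc multiple knapsack}. A uniform local matroid gives its cardinality-constrained version, and a global partition matroid gives its multiple-choice version.
\item Suppose that the knapsacks come in $K$ types, and that the value and weight of an item depend on the type. Make one copy of each item per type, let the copies be parallel in $\N$, and let each copy be a loop in the matroids of the other types. This gives {\sc generalized assignment} with $K$ machine types.
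\end{itemize}

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:main}) is a deterministic algorithm that finds a solution of value at least $(1-\eps)\OPT$ in time $\varphi(\eps,K)\cdot|I|^{O(1)}$, for a computable function $\varphi$. An FPTAS is impossible for one knapsack in the oracle model~\cite{DKS24}, and for two knapsacks without matroids unless $\mathrm P=\mathrm{NP}$~\cite{CK05}. Some restriction on $K$ is needed, since {\sc generalized assignment} is APX-hard~\cite{CK05}.

The restriction can be dropped when every knapsack has sufficiently many identical copies. In that case we find a solution within a factor $1-\eps$ of the configuration LP (Theorem~\ref{thm:copies}).

For a monotone submodular objective, fixed $K$ and no global matroid, the same decomposition gives the optimal ratio $1-1/e-\eps$ (Theorem~\ref{thm:submodular}). We also show that the two matroids of MMK cannot both be local. With two local matroids, one knapsack admits an EPTAS~\cite{DKS23b}, whereas two knapsacks admit no PTAS unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}). Table~\ref{tab} compares the main result with earlier work.

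\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Knapsacks & Local matroid & Global matroid & Previous result & This paper\\
\midrule
one & arbitrary & arbitrary & EPTAS \cite{DKS23b} & EPTAS\\
arbitrary & none & none & EPTAS \cite{Jan09} & EPTAS\\
identical & uniform & none & randomized EPTAS \cite{DKS24b} & \textbf{EPTAS}\\
arbitrary & none & arbitrary & randomized PTAS \cite{FKS21} & \textbf{EPTAS}\\
arbitrary & arbitrary & none & $1-1/e-\eps$ \cite{FGMS11} & \textbf{EPTAS}\\
arbitrary & arbitrary & arbitrary & no scheme & \textbf{EPTAS}\\
\bottomrule
\end{tabular}
\caption{Results for linear objectives and $K=1$. All schemes in the last column are deterministic.}
\label{tab}
\end{table}

\subsection{Techniques}

\paragraph{Rounding the configuration LP.}
Sampling a configuration for each knapsack can lose a factor $1-1/e$, because the samples overlap. Assigning the items independently avoids overlaps, but breaks the matroid constraints. We instead turn the LP solution into a point in a matroid intersection polytope, with budgets on disjoint sets.

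Consider a block of identical knapsacks. We split each configuration into a \emph{core} of boundedly many valuable items and a \emph{tail} of cheap items. Any core can be combined with any tail that fits next to it, since independence is restored by deleting a few cheap items. Each tail therefore needs only one matroid constraint and one budget.

The cores are harder, because their items cannot be deleted cheaply. We first replace the fractional cores by a bounded list, while staying almost feasible for $\N$ (Lemma~\ref{lem:sparse}). We then divide the items on the list into bundles, so that a flat of small rank contains either all of a bundle or very little of it. Items of one bundle can be substituted for each other. As a result, a \emph{partition} matroid suffices to guarantee that the selected core items can be packed (Lemma~\ref{lem:cores}).

It remains to round a point of a matroid intersection polytope under arbitrarily many disjoint budgets. Lemma~\ref{lem:round} does this deterministically and violates no budget. It loses an $\eps$ fraction of the value and, for each budget, $O(1/\eps)$ elements that belong to that budget.

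\paragraph{Origins of the tools.}
Lemma~\ref{lem:round} combines the refinement of matroids along tight sets~\cite{LOSZ20} with the idea of cutting long alternating paths~\cite{BBGS11,CVZ11}. The rounding in~\cite{CVZ11} is its closest randomized counterpart. Lemma~\ref{lem:sparse} is a version, for small random sets, of the fact that many-fold matroid unions have correlation gap close to $1$~\cite{CSZ24}. Its proof uses a pessimistic estimator~\cite{Rag88}. We also use linear grouping~\cite{FL81}, items as placeholders~\cite{DKS22}, shifting of capacities as in~\cite{Jan09,FKNRS20}, and the exchange sets of~\cite{HW23,DKS23b}.

\subsection{Related Work}

\paragraph{A single knapsack.}
Berger et al.~\cite{BBGS11} gave a PTAS for {\sc budgeted matroid intersection}. EPTASs for one and two matroids appear in~\cite{DKS23,DKS23b}. The scheme of~\cite{DSS26}, which builds on Hassin and Levin~\cite{HL04}, also handles bases and covering constraints for one matroid. We use the single-matroid scheme to solve the configuration LP.

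\paragraph{Multiple knapsacks.}
Chekuri and Khanna~\cite{CK05} gave a PTAS for {\sc multiple knapsack}, and Jansen~\cite{Jan09} gave an EPTAS. Fairstein, Kulik and Shachnai~\cite{FKS21} allow a matroid constraint on the union of the knapsacks. For constraints inside each knapsack, the closest result is the randomized EPTAS of Doron-Arad, Kulik and Shachnai~\cite{DKS24b}, for equal capacities and a common cardinality bound. The same authors gave an asymptotic scheme for bin packing with a partition matroid~\cite{DKS22}. For general local matroids, the ratio $1-1/e-\eps$ follows from the separable assignment framework~\cite{FGMS11}.

\paragraph{Submodular objectives.}
The ratio $1-1/e-\eps$ is known for one knapsack with a matroid~\cite{CVZ10}, and for multiple knapsacks without matroids~\cite{FKNRS20}. Exceeding $1-1/e$ by a constant requires superpolynomially many value queries, even under a cardinality constraint~\cite{NW78}.

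\section{An EPTAS for MMK}
\label{sec:eptas}

Throughout, $\eps=1/p$ for an integer $p\ge30$. A computation is \emph{efficient} if its running time is a computable function of $\eps$ times a fixed polynomial in the input size.

The polytope of a matroid $\M$ with rank function $r$ is $P(\M)=\{x\ge0:\ x(A)\le r(A)\text{ for all }A\}$. It is the convex hull of the independent sets. A set $A$ is \emph{tight} if $x(A)=r(A)$. In polynomial time, one can optimize over such a polytope with upper bounds on the coordinates, find tight sets, and find the longest feasible step in a given direction~\cite{GLS88,Sch03}. We often use the following consequence of the exchange property.
\begin{quote}
$(\ast)$\quad If $A$ and $B$ are disjoint independent sets, then $A\cup B$ can be made independent by deleting at most $|A|$ elements of $B$.
\end{quote}

\subsection{The Configuration LP}

The configuration LP has a variable $y_{i,S}\ge0$ for each configuration $S$ of each knapsack $i$:
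\[
\LP=\max\Bigl\{v(y):=\sum_{i,S}v(S)\,y_{i,S}\ :\ \sum_S y_{i,S}\le1\ \text{ for all } i,\quad \sum_{i,S}y_{i,S}\one_S\in P(\N)\Bigr\}.
\]
Clearly $\LP\ge\OPT$. The next lemma is a standard use of approximate separation, as in~\cite{FGMS11}.

\begin{lemma}\label{lem:lp}
A feasible $y$ with $v(y)\ge(1-2\eps)\LP$ can be computed efficiently.
\end{lemma}

\begin{proof}
Delete the items that cannot be packed alone, so that $v(E)/n\le\LP\le v(E)$. We may assume $\LP>0$. Write the last constraint as domination by a convex combination of independent sets. The dual minimizes $\mu_0+\sum_{i=1}^m\mu_i$ over $\mu,\pi\ge0$, subject to $\mu_0\ge\pi(J)$ for each independent set $J$ of $\N$, and $\mu_i\ge v(S)-\pi(S)$ for each configuration $S$ of knapsack $i$.

We separate the first family by the greedy algorithm. For the second we use the scheme of~\cite{DKS23,DSS26}, which efficiently finds a configuration within a factor $1-\eps$ of the best one for any nonnegative item values. We apply it to the values $v-\pi$, on the items where they are positive. If no violated constraint is found, then $(\mu/(1-\eps),\pi)$ is dual feasible.

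Run the ellipsoid method with the extra constraint that the dual objective is at most $\gamma$. If $\gamma<(1-\eps)\LP$, no point passes the tests. The method then returns polynomially many dual constraints that admit no solution of value at most $\gamma$. The primal program restricted to the corresponding variables has value greater than $\gamma$. Among $O(p\log n)$ numbers of the form $(1-\eps)^jv(E)$, one satisfies $(1-\eps)^2\LP\le\gamma<(1-\eps)\LP$, and we try them all.
\end{proof}

\subsection{Matroid Intersection with Disjoint Budgets}

\begin{lemma}\label{lem:round}
Let $\N_1,\N_2$ be matroids on a set $\Omega$, let $x\in P(\N_1)\cap P(\N_2)$ be rational, and let $v,w\in\mathbb Q_{\ge0}^\Omega$. Let $T_1,\dots,T_t\subseteq\Omega$ be disjoint, and let $\theta_j\ge0$ be an upper bound on the values in $T_j$. One can efficiently find a common independent set $R$ such that
\[
w(R\cap T_j)\le\sum_{e\in T_j}w_ex_e\quad\text{for all }j,
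\qquad
v(R)\ge(1-\eps)\,v\cdot x-9p\sum_j\theta_j .
\]
\end{lemma}

\begin{proof}
We start with $R=\emptyset$, and gradually change $x$ and remove elements from $\Omega$. For each \emph{side} $s\in\{1,2\}$ we maintain a partition of $\Omega$ into \emph{parts}, each carrying a matroid. Initially side $s$ has one part, carrying $\N_s$. We preserve three properties.
\begin{enumerate}
\item[(a)] The restriction of $x$ to each part lies in the polytope of that part.
\item[(b)] The union of $R$ with one independent set from each part of side $s$ is independent in $\N_s$.
\item[(c)] For each $j$, the quantity $w(R\cap T_j)+\sum_{e\in T_j\cap\Omega}w_ex_e$ never increases.
\end{enumerate}
Some elements will be \emph{marked}; initially none is. We track the potential
\[
\Pi=v(R)+\sum_{e\in\Omega\text{ marked}}v_ex_e+(1-\eps)\sum_{e\in\Omega\text{ unmarked}}v_ex_e .
\]
A \emph{link} is a tight part with two elements. Each element lies in at most one link of each side. The links therefore arrange $\Omega$ into paths, possibly of a single element, and even cycles. We call these \emph{chains}. While $\Omega\ne\emptyset$, we perform the first applicable operation below.
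\begin{enumerate}
\item If some $x_e=0$, delete $e$. If some $x_e=1$, move $e$ to $R$ and contract it in both of its parts.
\item If a nonempty proper subset $A$ of a part is tight, replace the part by two parts: the restriction to $A$ and the contraction by $A$.
\item If $1\le|T_j\cap\Omega|\le9p$ for some $j$, delete the elements of $T_j\cap\Omega$.
\item If a chain has $p$ consecutive unmarked elements, delete the one with the smallest $v_ex_e$ and mark the other $p-1$.
\item Choose $u\in\mathbb Q^\Omega\setminus\{0\}$ with $u(A)=0$ for every tight part $A$ and $\sum_{e\in T_j\cap\Omega}w_eu_e=0$ for every $j$. Choose its sign so that $\Pi$ does not decrease along $u$. Move $x$ along $u$ as far as (a) permits.
\end{enumerate}
All operations preserve (a)--(c). For a contraction by a tight set $A$, property (a) follows from $x(B)=x(A\cup B)-x(A)\le r(A\cup B)-r(A)$ for $B$ disjoint from $A$. Operation 4 does not decrease $\Pi$, since the deleted element carries at most an $\eps$ fraction of $\sum v_ex_e$ over the $p$ elements. Only operation 3 can decrease $\Pi$. It is used at most once for each $j$ and costs at most $9p\theta_j$. Thus $R$ has the required properties once $\Omega$ is empty.

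\emph{The direction $u$ exists.} Suppose that operations 1--4 do not apply. Then $0<x_e<1$ for all $e\in\Omega$, so no single element is tight. In particular, operation 2 never splits a link, and a link remains a link until one of its elements leaves $\Omega$. At that moment the other element becomes a singleton part.

We claim that every marked element is joined to a singleton part by a path of links with at most $p-1$ elements. This holds when the element is marked. If another element of that path later leaves $\Omega$, the path only becomes shorter. This proves the claim.

A singleton part can occur only at an end of a path. Hence a cycle has no marked elements, and the marked elements of a path are among its first $p-1$ and last $p-1$. Since operation 4 does not apply, every chain has fewer than $3p$ elements. The number $c$ of chains therefore exceeds $|\Omega|/(3p)$.

The equations of the links have a solution space of dimension $c$, with one alternating vector for each chain. Every other tight part has at least three elements. A path has exactly two pairs (element, side) whose part is not a link, and a cycle has none. Hence there are at most $2c/3$ other tight parts. Since operation 3 does not apply, at most $|\Omega|/(9p)<c/3$ sets $T_j$ meet $\Omega$. Fewer than $c$ further equations are imposed, so $u$ exists.

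\emph{Running time.} Let $\nu$ be the initial size of $\Omega$. Operations 1--4 remove an element or split a part, so they occur $O(\nu)$ times. After operation 5, either operation 1 or 2 applies, or the number of tight parts has increased. There are thus $O(\nu^2)$ operations. The equations for $u$ do not involve $x$, so we may take $u$ integral and of polynomial bit length. A move multiplies a common denominator of $x$ by $|u(A)|$ for some set $A$. All numbers therefore have polynomial bit length.
\end{proof}

\subsection{Sparsification under the Global Matroid}

The next lemma replaces distributions over small sets by single outcomes, each taken with coefficient $1/C$.

\begin{lemma}\label{lem:sparse}
Let $D\ge1$ be an integer and let $C=Dp^4$. Let $H_1,\dots,H_t$ be random subsets of $E$ of size at most $D$, with explicitly listed distributions. Let $z^0\ge0$, and suppose that
\[
z:=z^0+\frac1C\sum_i\Ex\one_{H_i}\in P(\N).
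\]
In time polynomial in the input size, $D$ and $p$, one can choose an outcome $\hat H_i$ of each $H_i$ and a vector $x\in P(\N)$ such that
\[
x\le z^0+\frac1C\sum_i\one_{\hat H_i}\qquad\text{and}\qquad v\cdot x\ge(1-4\eps)\,v\cdot z .
\]
\end{lemma}

\begin{proof}
Let $r$ be the rank function of $\N$. For a vector $X\ge0$ and a number $j\ge0$, define
\[
\ex_j(X)=\max_{A\subseteq E}\bigl(X(A)-j\,r(A)\bigr),\qquad
U_j(X)=v\cdot X-\max\{v\cdot x:\ x\le X,\ x\in jP(\N)\}.
\]
The set in the last maximum is a polymatroid. Its rank function is $B\mapsto X(B)-\ex_j(X|_B)$, where $X|_B$ agrees with $X$ on $B$ and is zero elsewhere~\cite{Sch03}. The greedy algorithm therefore gives
\begin{equation}\label{eq:layers}
U_j(X)=\int_0^\infty\ex_j\bigl(X|_{\{v>\tau\}}\bigr)\,d\tau .
\end{equation}
In particular, $U_j$ is nonnegative and nondecreasing in $X$, and $U_0(X)=v\cdot X$.

Put $\alpha=1+\eps$. We claim that for any fixed $Z\ge0$ and any random vector $Y\ge0$ with $Y(E)\le D$,
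\begin{equation}\label{eq:step}
\alpha\bigl(\Ex\,U_{j+D}(Z+Y)-U_{j+D}(Z)\bigr)\le U_j(Z+\alpha\Ex Y)-U_j(Z).
\end{equation}
By~\eqref{eq:layers}, it suffices to prove this with $\ex$ in place of $U$. Let $F$ attain $\ex_j(Z)$. We may replace $F$ by its span, so assume that it is a flat. The right-hand side is at least $\alpha\,\Ex Y(F)$.

For any set $A$, put $\kappa=r(A\cup F)-r(F)$, so that $\kappa\le r(A)-r(A\cap F)$. The choice of $F$ gives $Z(A\setminus F)\le j\kappa$. Also $Y(A\setminus F)\le D\kappa$, since $\kappa\ge1$ unless $A\subseteq F$. Therefore
\[
(Z+Y)(A)-(j+D)r(A)\le(Z+Y)(A\cap F)-(j+D)r(A\cap F)\le\ex_{j+D}(Z)+Y(F).
\]
Maximizing over $A$ and taking expectations proves the claim.

Let $s_0=p^4+p^3$ and $s_1=s_0+p^3+1$. Define
\[
\Psi=\sum_{s=0}^{s_1}a_sU_{sD},\qquad\text{where }a_0=1\text{ and }a_s=\eps\alpha^{s-1}\text{ for }s\ge1.
\]
Write $\Delta_s=U_{sD}(Z+\alpha\Ex Y)-U_{sD}(Z)\ge0$. Adding $Y$ to $Z$ increases $U_0$ by $\Delta_0/\alpha$ in expectation. For $s\ge1$, it increases $U_{sD}$ by at most $\Delta_{s-1}/\alpha$ in expectation, by~\eqref{eq:step}. Since $a_0+a_1=\alpha a_0$ and $a_{s+1}=\alpha a_s$ for $s\ge1$, we obtain
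\begin{equation}\label{eq:psi}
\Ex\,\Psi(Z+Y)\le\Psi(Z+\alpha\Ex Y).
\end{equation}

Start from $X^0=Cz^0+\alpha\sum_i\Ex\one_{H_i}$. We have $X^0\le\alpha Cz$ and $\alpha C=s_0D$. Hence $U_{sD}(X^0)=0$ for $s\ge s_0$, and $U_{sD}(X^0)\le\alpha C\,v\cdot z$ for all $s$. Moreover, $\sum_{s<s_0}a_s=\alpha^{s_0-1}$ and $a_{s_1}=\eps\alpha^{s_0+p^3}\ge p\,\alpha^{s_0}$. It follows that $\Psi(X^0)/a_{s_1}\le\eps C\,v\cdot z$.

For $i=1,\dots,t$, write the current vector as $Z+\alpha\Ex\one_{H_i}$. Replace it by $Z+\one_{\hat H_i}$, where the outcome $\hat H_i$ maximizes $v(\hat H_i)-\Psi(Z+\one_{\hat H_i})/a_{s_1}$. By~\eqref{eq:psi}, this maximum is at least $\Ex\,v(H_i)-\Psi(Z+\alpha\Ex\one_{H_i})/a_{s_1}$. Summing over $i$, the final vector $X=Cz^0+\sum_i\one_{\hat H_i}$ satisfies
\[
v\cdot X-U_{s_1D}(X)\ge v\cdot X-\frac{\Psi(X)}{a_{s_1}}\ge C\,v\cdot z-\frac{\Psi(X^0)}{a_{s_1}}\ge(1-\eps)C\,v\cdot z .
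\]
Take a maximizer in the definition of $U_{s_1D}(X)$ and divide it by $s_1D$. Since $C\le s_1D\le(1+3\eps)C$, the resulting vector $x$ is as required.
\end{proof}

\subsection{A Partition Matroid for the Cores}

Given a list of sets $H_1,H_2,\dots$, a \emph{slot} is a pair $(i,e)$ with $e\in H_i$. The slot has the weight and value of its item $e$, and it lies in a flat if $e$ does.

\begin{lemma}\label{lem:cores}
For all integers $d,C\ge1$ there is a computable integer $h_0(\eps,d,C)$ such that the following holds for $h\ge h_0$. Consider a list of $Ch$ independent sets of a matroid $\M$, each of size at most $d$ and weight at most $c$. There is a partition matroid $\Q$ on the slots such that:
\begin{enumerate}
\item the vector with all entries $1/C$ lies in $P(\Q)$;
\item if $R$ is independent in $\Q$ and its items are distinct, then these items can be partitioned into at most $(1+4\eps)h$ independent sets of $\M$, each of size at most $d$ and weight at most $c$.
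\end{enumerate}
The number of operations needed to find $\Q$ and the partition is bounded in terms of $\eps,d,C,h$.
\end{lemma}

\begin{proof}
Put $\ell=dp$ and $\delta=\eps/(\ell dC)$. There are at most $dCh$ slots. Call a set $B$ of slots a \emph{bundle} if every flat of rank less than $d$ contains either all of $B$ or fewer than $\delta|B|$ of its slots.

Every nonempty set $B'$ of slots contains a bundle of size at least $\delta^d|B'|$. To find one, repeatedly intersect the current set with a flat that violates the condition. Each step keeps at least a $\delta$ fraction of the slots. It also lowers the rank, which is less than $d$ after the first step. Hence there are at most $d$ steps. A violating flat can be taken to be spanned by fewer than $d$ slots, so exhaustive search finds it.

Extract disjoint bundles until at most $\eps Ch$ slots remain, and let $A_0$ be the set of remaining slots. The number of bundles is at most $b:=dp/\delta^d$. Sort each bundle by nondecreasing weight. Cut it into $\ell$ consecutive \emph{groups} whose sizes are nondecreasing and differ by at most one. The classes of $\Q$ are $A_0$ and the groups, and a class $A$ has capacity $\lceil|A|/C\rceil$. The first assertion is immediate.

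The \emph{signature} of a listed set records its number of slots in each group. There are at most $(b\ell+1)^d$ signatures. For a signature shared by $a\ge1$ sets, choose one of them, remove its slots in $A_0$, and make $\lceil a/C\rceil$ copies of it. We call these copies \emph{templates} and their slots \emph{placeholders}. There are at most $h+(b\ell+1)^d$ templates. Together they have at least $\lceil|A|/C\rceil$ placeholders from each group $A$.

Now let $R$ be as in the second assertion. Let $A$ be a group of a bundle $B$, other than its last group, and let $A^+$ be the next group. There are at least $|R\cap A|$ placeholders from $A^+$.

Suppose that at least $\delta|B|$ slots of $R\cap A$ are still unplaced. Take an unused placeholder from $A^+$, with item $e$, and let $H$ be the current content of its template. The flat $\spn(H-e)$ has rank less than $d$ and does not contain $e$. It therefore contains fewer than $\delta|B|$ slots of $B$. So some unplaced slot of $R\cap A$ has an item $e'$ outside this flat. Replace $H$ by $H-e+e'$. This set is independent, and it is no heavier than $H$ because $w_{e'}\le w_e$.

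Repeat this step as long as it applies, for all such groups. Then delete the unused placeholders, and put each unplaced item in a set of its own. The unplaced items consist of:
\begin{itemize}
\item at most $\eps h+1$ items from $A_0$;
\item at most $\sum_B\lceil|B|/(\ell C)\rceil\le\eps h+b$ items from the last groups of the bundles;
\item at most $\sum_B\ell\delta|B|\le\eps h$ items from the other groups.
\end{itemize}
We have used at most $(1+3\eps)h+(b\ell+1)^d+b+1$ sets. It suffices to take $h_0=p\bigl((b\ell+1)^d+b+1\bigr)$.
\end{proof}

\subsection{Rounding the Configuration LP}

Fix the constants
\begin{equation}\label{eq:constants}
D=p\,4^{p^2},\qquad C=Dp^4,\qquad k_0=p\cdot\max\Bigl\{p,\ \max_{d\le D}h_0(\eps,d,C)\Bigr\}.
\end{equation}
Two knapsacks are \emph{identical} if they have the same capacity and use the same matroid of the list. A \emph{block} is a set of $k$ identical knapsacks with $k_0\le k<2k_0$.

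In the next two lemmas we fix a block with matroid $\M$ and capacity $L$, and put $h=\lceil\eps k\rceil$. Note that $h\le(1+\eps)\eps k$ and $(p+1)h\le2k$. We are given $y\ge0$ with $\sum_Sy_{i,S}\le1$ for each knapsack $i$ of the block. The \emph{load} of the block is $z=\sum y_{i,S}\one_S$, summed over its knapsacks, and its value is $V=v\cdot z$.

\begin{lemma}\label{lem:decompose}
One can efficiently find a threshold $\theta\ge0$ and an integer $d$ with
\begin{equation}\label{eq:theta}
2p\le d\le D,\qquad dk\theta\le\eps V,
\end{equation}
numbers $0\le\rho_1\le\dots\le\rho_{p+2}=L$, and the following objects for each \emph{class} $j=1,\dots,p+1$:
\begin{itemize}
\item $h$ \emph{containers}, each a vector $x\in P(\M)$ with $w\cdot x\le\rho_{j+1}$, supported on items of value at most $\theta$;
\item $Ch$ \emph{random cores}, each a random independent set $H$ with $|H|\le d$ and $w(H)\le L-\rho_j$.
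\end{itemize}
The sum of all containers, plus $1/C$ times the sum of $\Ex\one_H$ over all random cores, equals $z$.
\end{lemma}

\begin{proof}
For $s=1,\dots,2p^2$, let $\theta_s$ be the least $\tau\ge0$ with $z(\{v>\tau\})\le2^sk$. For $\tau<\theta_s$ we have $z(\{v>\tau\})>2^sk$. Hence
\[
V=\int_0^\infty z(\{v>\tau\})\,d\tau\ge\int_0^\infty\sum_{s:\,\theta_s>\tau}2^{s-1}k\,d\tau=\sum_s2^{s-1}k\theta_s .
\]
Some $s$ thus satisfies $2^sk\theta_s\le\eps^2V$. Set $\theta=\theta_s$ and $d=p2^s$. Then~\eqref{eq:theta} holds, and $z(\{v>\theta\})\le\eps dk$.

View $y$ as a measure of total mass at most $k$ on the configurations. Write each configuration as a pair $(H,T)$. The core $H$ consists of its items of value above $\theta$, and the tail $T$ consists of the rest. If $|H|>d$, split $H$ into $\lceil|H|/d\rceil$ pieces of size at most $d$. One piece keeps the tail. Each other piece forms a new pair with an empty tail and the same mass. This adds mass at most $z(\{v>\theta\})/d\le\eps k$. Add the pair $(\emptyset,\emptyset)$ with enough mass to make the total exactly $(1+\eps)k$.

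Sort the pairs by nondecreasing $w(T)$ and cut them into $p+1$ consecutive classes of mass $\eps k$, dividing the mass of a pair when necessary. Let $\rho_j$ be the least tail weight in class $j$. The tails of this class weigh at most $\rho_{j+1}$, and its cores weigh at most $L-\rho_j$. Draw a pair from class $j$ with probability equal to its mass divided by $h$, and draw $(\emptyset,\emptyset)$ with the remaining probability. Each container of the class is the vector $\Ex\one_T$, and each random core is distributed as $H$.
\end{proof}

Once outcomes of the random cores are fixed, Lemma~\ref{lem:cores} gives a partition matroid $\Q_j$ on the slots of each class $j$. A \emph{filling} of a container of class $j$ is a subset of its support that is independent in $\M$ and weighs at most $\rho_{j+1}$.

\begin{lemma}\label{lem:assemble}
Suppose that we are given an independent set of each $\Q_j$ and a filling of each container, with no item used twice. After discarding items of total value at most $2\eps V$, one can efficiently partition the remaining items into at most $k/(1-7\eps)$ configurations.
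\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cores}, the selected slots of class $j$ form at most $(1+4\eps)h$ independent sets, each of size at most $d$ and weight at most $L-\rho_j$. For $j=1,\dots,p+2$, pair these sets with the $h$ fillings of class $j-1$, using empty sets where a partner is missing. Each union weighs at most $L$. By $(\ast)$, it becomes independent after at most $d$ items of the filling are deleted. There are at most $2k$ fillings, so the loss is at most $2kd\theta\le2\eps V$. The number of configurations is at most
\[
(p+2)(1+4\eps)h\le(1+2\eps)(1+4\eps)(1+\eps)k\le\frac{k}{1-7\eps}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lpround}
Suppose that the knapsacks are partitioned into blocks and \emph{isolated} knapsacks. For each isolated knapsack $i$, let $\theta_i\ge0$ bound the values of the items in its configurations. One can efficiently find a solution of value at least
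\[
(1-25\eps)\LP-9p\sum_{i\text{ isolated}}\theta_i .
\]
\end{lemma}

\begin{proof}
Compute $y$ by Lemma~\ref{lem:lp}, and apply Lemma~\ref{lem:decompose} to every block. Give each isolated knapsack $i$ the single container $\sum_Sy_{i,S}\one_S$. It lies in $P(\M_i)$ and weighs at most $L_i$. Let $z^0$ be the sum of all containers.

Apply Lemma~\ref{lem:sparse} to $z^0$ and to the random cores of all blocks together. Its hypothesis is the last constraint of the LP. We obtain outcomes of the cores and a vector $x\in P(\N)$ with $v\cdot x\ge(1-4\eps)v(y)$.

Let $\Omega$ consist of all slots and, for each container, a new copy of each item in its support. We define two matroids on $\Omega$. The matroid $\N_1$ is the direct sum of all matroids $\Q_j$ and of the local matroids on the containers. The matroid $\N_2$ is obtained from $\N$ by making all elements that represent the same item parallel.

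Give each slot the coordinate $1/C$, and give each copy its coordinate in its container. This vector lies in $P(\N_1)$. The coordinates representing an item $e$ sum to at least $x_e$, and we scale them down so that they sum to exactly $x_e$. The new vector lies in $P(\N_1)\cap P(\N_2)$ and has value $v\cdot x$.

Apply Lemma~\ref{lem:round}, with one set $T_j$ for each container. By~\eqref{eq:theta}, the containers of a block of value $V$ contribute at most $9p\cdot2k\theta\le9\eps V$ to the additive loss. We obtain a set $R$ with
\[
v(R)\ge(1-14\eps)v(y)-9p\sum_{i\text{ isolated}}\theta_i .
\]
Its items are distinct and independent in $\N$. It provides a configuration for each isolated knapsack, and the input of Lemma~\ref{lem:assemble} for each block. Apply that lemma and keep the $k$ most valuable configurations of each block. The first step loses at most $2\eps v(y)$ in total, and the second keeps at least a $1-7\eps$ fraction of the value. The final value is at least $(1-23\eps)v(y)-9p\sum_i\theta_i$, and $v(y)\ge(1-2\eps)\LP$.
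\end{proof}

Any set of at least $k_0$ identical knapsacks can be partitioned into blocks. Rescaling $\eps$ therefore gives the following.

\begin{theorem}\label{thm:copies}
For every $\eps>0$ there is an integer $k(\eps)$ with the following property. If every knapsack belongs to a set of at least $k(\eps)$ identical knapsacks, then a solution of value at least $(1-\eps)\LP$ can be found deterministically in time $\varphi(\eps)\cdot|I|^{O(1)}$. Neither $k(\eps)$ nor $\varphi(\eps)$ depends on $K$.
\end{theorem}

\subsection{Deriving the EPTAS}

We first reduce the number of isolated knapsacks to at most $\iota:=Kpk_0$.

\begin{lemma}\label{lem:level}
By lowering capacities and discarding knapsacks, one can obtain an instance that consists of blocks of size $k_0$ and at most $\iota$ isolated knapsacks, and whose optimum is at least $(1-\eps)\OPT$. The construction does not depend on $v$.
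\end{lemma}

\begin{proof}
Treat each of the $K$ matroids separately. Sort its knapsacks by nonincreasing capacity and cut them into consecutive runs of $k_0$ knapsacks. If there are fewer than $p$ full runs, all of these knapsacks are isolated. Otherwise, the first $p$ runs are isolated, and an incomplete last run is discarded. Every other run becomes a block, with its capacities lowered to their minimum.

In the latter case, take an optimal solution and empty the least valuable of the first $p$ runs. Move the content of every later run to the preceding run. This is feasible, since every new capacity in a run is at least every original capacity in the next run. At most an $\eps$ fraction of the value is lost.
\end{proof}

To guess the valuable items of the isolated knapsacks, we use the exchange sets of~\cite{HW23,DKS23b}. We include the short proof.

\begin{lemma}\label{lem:exchange}
Given matroids $\M,\N$ on $E$, a set $Z\subseteq E$ and an integer $q$, one can find a set $X\subseteq Z$ with $|X|\le2^{2q+1}$ in time $4^q|I|^{O(1)}$ such that the following holds. If $|A|,|B|\le q$ and $e\in Z$ lies outside $\spn_\M(A)\cup\spn_\N(B)$, then some $e'\in X$ with $w_{e'}\le w_e$ also lies outside this union.
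\end{lemma}

\begin{proof}
Build a binary tree of depth at most $2q$ whose nodes are pairs $(J_1,J_2)$, with root $(\emptyset,\emptyset)$. At each node, choose a lightest item $e'$ of $Z$ outside $\spn_\M(J_1)\cup\spn_\N(J_2)$, if there is one, and add it to $X$. The children of the node are $(J_1+e',J_2)$ and $(J_1,J_2+e')$.

Given $A,B,e$, consider a deepest node with $J_1\subseteq\spn_\M(A)$ and $J_2\subseteq\spn_\N(B)$. The item $e$ was a candidate at this node, so its chosen item $e'$ exists and $w_{e'}\le w_e$. If $e'$ were in $\spn_\M(A)$ or in $\spn_\N(B)$, one of the two child pairs would satisfy the same inclusions. Its two sets are independent in $\M$ and $\N$, respectively, so their total size would be at most $2q$. It would thus be a deeper node of the tree, a contradiction.
\end{proof}

Put $q=9p^2\iota\,4^p$. The algorithm is as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:level}, and delete the items that cannot be packed alone.
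\item For each $\theta=2^{-s}v(E)$ with an integer $0\le s\le\log_2(nq)$, perform Steps 3 and 4.
\item For $j=1,\dots,pq$, let $Z_j$ be the set of items with value in $\bigl(\theta(1+\eps)^{j-1},\theta(1+\eps)^j\bigr]$. Apply Lemma~\ref{lem:exchange} to $\N$, each local matroid and each $Z_j$. Let $X$ be the union of the resulting sets.
\item Enumerate all solutions $(H_i)$ that use only isolated knapsacks and items of $X$. For each one, let $H=\bigcup_iH_i$ and form a \emph{residual instance} on $E\setminus H$. Its global matroid is $\N/H$. An isolated knapsack $i$ has capacity $L_i-w(H_i)$ and matroid $\M_i/H_i$, in which the items of value above $\theta$ are turned into loops. The blocks keep their capacities and matroids. Apply Lemma~\ref{lem:lpround}, and add the sets $H_i$ to the result.
\item Return the best solution found.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\eps>0$ and an MMK instance $I$ with $K$ local matroids, finds a solution of value at least $(1-\eps)\OPT$ in time $\varphi(\eps,K)\cdot|I|^{O(1)}$, where $\varphi$ is computable. In particular, MMK has an EPTAS for every fixed $K$.
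\end{theorem}

\begin{proof}
Every candidate is feasible. There are $O(\log(nq))$ thresholds, and $|X|$ and $\iota$ are bounded in terms of $\eps$ and $K$. This gives the running time.

Let $(S_i)$ be an optimal solution after Step 1, with union $S$ and value $W\ge(1-\eps)\OPT$. We have $v(E)/n\le W\le v(E)$, and we may assume $W>0$. Consider the $2p$ largest numbers of the form $2^{-s}v(E)$ that do not exceed $\eps^2W/(9\iota)$. All of them are at least $W/q$, so all are tried in Step 2. For each item $e$, those that are smaller than $v_e$ sum to at most $2v_e$. Hence one of them, $\theta$, satisfies
\[
\theta|Y|\le\eps W,\qquad 9p\iota\theta\le\eps W,\qquad W\le q\theta,\qquad\text{where }Y=\{e\in S:\ v_e>\theta\}.
\]
In particular, $|Y|\le q$, and each item of $Y$ belongs to some $Z_j$. Put $Y_i=Y\cap S_i$.

Suppose that an isolated knapsack $i$ has an item $e\in Y_i\setminus X$. Apply Lemma~\ref{lem:exchange} with $A=Y_i-e$ and $B=Y-e$. It gives an item $e'\in X$ from the same set $Z_j$, and we replace $e$ by $e'$ in $Y_i$ and in $Y$. The sets $Y_i$ remain disjoint and locally independent, and $Y$ remains independent in $\N$. No weight increases, and $v_{e'}\ge(1-\eps)v_e$. Repeat until $Y_i\subseteq X$ for every isolated $i$. An item of $X$ is never replaced, so the total loss is at most $\eps W$.

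Now put back the items of $S$ of value at most $\theta$ in their original knapsacks. By $(\ast)$, deleting at most $|Y|$ of them restores all local constraints, and deleting at most $|Y|$ more restores the global constraint. This costs at most $2\theta|Y|\le2\eps W$.

Consider the iteration in which $H_i=Y_i$ for all isolated $i$. We have shown that its residual instance has a solution of value at least $(1-3\eps)W-v(H)$. By Lemma~\ref{lem:lpround}, this iteration yields value at least
\[
(1-25\eps)(1-3\eps)W-9p\iota\theta\ge(1-29\eps)W\ge(1-30\eps)\OPT .
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Monotone Submodular Objectives}

In this section there is no global matroid. We maximize $f(\bigcup_iS_i)$, where $f$ is monotone and submodular, $f(\emptyset)=0$, and $f$ is given by a value oracle. Write $f(e\mid A)=f(A+e)-f(A)$. We delete the items that fit in no knapsack, so $f(\{e\})\le\OPT$ for all $e$. Configurations may overlap, since repeated items can be removed at no cost.

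Order the items of a set $S$, and give each item its marginal value with respect to its predecessors. These \emph{prefix values} sum to $f(S)$, and for $S'\subseteq S$ their sum over $S'$ is at most $f(S')$. Applying Lemma~\ref{lem:level} to the prefix values of an optimal solution shows that the lemma remains valid for $f$.

To use the decomposition of Section~\ref{sec:eptas}, we need a linear upper bound on the marginal values that is not too large. We obtain one by spending a few knapsacks on a threshold greedy algorithm, in the style of~\cite{BV14}.

\begin{lemma}\label{lem:saturate}
Let $g$ be monotone and submodular with $g(\emptyset)=0$, and fix a knapsack. In polynomial time one can find three configurations whose union $A$ satisfies $\sum_{e\in S}g(e\mid A)\le3g(A)$ for every configuration $S$.
\end{lemma}

\begin{proof}
Keep only the items that fit alone. We may assume that the capacity is $1$ and that $\gamma=\max_eg(\{e\})>0$. For $\lambda>0$, build a set $A_\lambda$ greedily. At each step, add an item of largest marginal value among the new items $e$ that preserve independence and have marginal value at least $\lambda w_e$. Stop when there is no such item, or when the weight exceeds $1$. In the second case we say that $\lambda$ \emph{overflows}. Then $g(A_\lambda)>\lambda$, and $A_\lambda$ is a union of two configurations.

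If $\lambda$ does not overflow, then every configuration $S$ satisfies
\begin{equation}\label{eq:greedy}
\sum_{e\in S}g(e\mid A_\lambda)\le\lambda+g(A_\lambda).
\end{equation}
Indeed, the items with $g(e\mid A_\lambda)<\lambda w_e$ contribute at most $\lambda$. The other items of $S\setminus A_\lambda$ are spanned by $A_\lambda$. Order them by the time at which they become spanned. Since they are independent, the $j$th was a candidate in step $j$. Its contribution is thus at most the gain of that step.

The value $\lambda=n\gamma$ does not overflow. Halve $\lambda$ until it overflows or $\lambda\le\gamma$. If it overflows, take $A=A_\lambda\cup A_{2\lambda}$ and use~\eqref{eq:greedy} for $2\lambda$. Otherwise, let $A$ consist of $A_\lambda$ and an item of value $\gamma$, and use~\eqref{eq:greedy} for $\lambda$.
\end{proof}

We also use \emph{swap rounding}~\cite{CVZ10}. Given a point $x$ of a matroid polytope, it produces in polynomial time a random independent set with marginals $x$ and pairwise nonpositive correlations. The expectation of any submodular function on this set is at least its expectation under independent rounding of $x$.

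\begin{theorem}\label{thm:submodular}
Fix $\eps>0$ and $K$. For MMK without a global matroid and with a monotone submodular objective, a randomized polynomial-time algorithm finds a solution of expected value at least $(1-1/e-\eps)\OPT$.
\end{theorem}

\begin{proof}
Let $\eta=\eps^6$. We use the constants~\eqref{eq:constants} and Lemmas~\ref{lem:decompose} and~\ref{lem:assemble} with $\eta$ in place of $\eps$. Apply Lemma~\ref{lem:level}, whose proof works for any run length, with this $k_0$. There are at most $\iota=Kpk_0$ isolated knapsacks, where still $p=1/\eps$. All constants hidden in $O(\cdot)$ below are absolute.

\emph{Step 1: the isolated knapsacks.} Let $\eta'=\eps^3/\iota$ and $q=\iota^2p^4$. Take an optimal solution of the new instance. Order the items in its isolated knapsacks greedily by marginal value, and let $H$ consist of the first $q$ of them, or all of them if there are fewer. Every other item $e$ in these knapsacks has $f(e\mid H)\le\OPT/q$.

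Guess $H$ and its assignment to the knapsacks. Contract these items in the local matroids of their knapsacks and reduce the capacities accordingly. In each isolated knapsack, forbid the items heavier than $\eta'$ times its remaining capacity. The solution loses at most $\iota/\eta'=\eps q$ items. Hence there are configurations of the remaining instance whose union $S^*$ satisfies $f(H\cup S^*)\ge(1-2\eps)\OPT$.

\emph{Step 2: bounding the marginal values.} Start with $R_0=H$. For each block of $k$ knapsacks, apply Lemma~\ref{lem:saturate} $\lceil\eps k\rceil$ times. Each time, use the function $f(\cdot\cup R_0)-f(R_0)$ and add the resulting set to $R_0$. Since $3\lceil\eps k\rceil\le k$, the final set $R_0$ can be packed, and so $f(R_0)\le\OPT$.

For this final set, define $g(S)=f(S\cup R_0)-f(R_0)$ and $v_e=g(\{e\})$. Suppose that the calls for a block increased $f(R_0)$ by $\Gamma$ in total. One of them gained at most $\Gamma/(\eps k)$. By submodularity, every configuration $S$ of the block has $v(S)\le3\Gamma/(\eps k)$. Thus, for any $y$, the values $V$ of the blocks satisfy
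\begin{equation}\label{eq:sumV}
\sum V\le3\,\OPT/\eps .
\end{equation}

\emph{Step 3: a fractional solution.} For $z\ge0$, let $R(z)$ contain each item $e$ independently with probability $1-\exp(-z_e)$. Put $G(z)=\Ex\,g(R(z))$. Then $\partial_eG(z)=\Ex\,g(e\mid R(z))\le v_e$, and $\nabla G(z)\cdot\one_{S^*}\ge g(S^*)-G(z)$. For $u\ge0$, the set $R(z+u)$ is distributed as the union of $R(z)$ and an independent copy of $R(u)$. The latter is empty with probability at least $1-u(E)$. Hence
\begin{equation}\label{eq:smooth}
(1-u(E))\,\nabla G(z)\cdot u\le G(z+u)-G(z)\le\nabla G(z)\cdot u .
\end{equation}

We run the continuous greedy algorithm~\cite{CCPV11,FNS11} for $t=pnm$ steps from $z=0$. Each step estimates $\nabla G(z)$ by sampling. For each knapsack, it finds a $(1-\eps)$-approximately best configuration for the estimated values and adds it with mass $1/t$. With polynomially many samples, all estimates have additive error at most $\eps\OPT/(nm)$ with probability at least $1-\eps$. We condition on this event, which costs a factor $1-\eps$.

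By~\eqref{eq:smooth} and $g(S^*)\le\OPT$, each step gains at least $(g(S^*)-G(z)-4\eps\OPT)/t$. We obtain $y$ with $\sum_Sy_{i,S}=1$ for all $i$, whose total load $z$ satisfies
\[
G(z)\ge(1-1/e)\,g(S^*)-4\eps\OPT .
\]

\emph{Step 4: rounding.} Decompose the blocks by Lemma~\ref{lem:decompose}, and give each isolated knapsack one container as before. Draw all random cores independently. Consider replacing the term $\Ex\one_{H'}/C$ of one random core $H'$ by $\one_{H'}/C$. By~\eqref{eq:smooth}, this lowers the expectation of $G$ by at most $(D/C)\,\Ex\,v(H')/C$. The total loss is at most $\eta^4\sum V$.

From each container of a block, with weight bound $\rho$, remove the items heavier than $\eta\rho$. Their coordinates sum to at most $1/\eta$. By~\eqref{eq:theta}, this lowers $G$ by at most $2k\theta/\eta\le\eta V$ for each block.

Form the matroid $\N_1$ from the proof of Lemma~\ref{lem:lpround}. Take the vector that is $1/C$ on the slots and agrees with the containers elsewhere, multiply it by $1-\eps$, and apply swap rounding. Independent rounding would select an item of total coordinate $a$ with probability at least $1-\exp(-a)$. Also, $G$ is concave along rays from the origin. Together with~\eqref{eq:sumV}, this shows that the set $R$ of selected items satisfies
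\[
\Ex\,g(R)\ge(1-1/e)\,g(S^*)-O(\eps)\OPT .
\]

\emph{Step 5: restoring feasibility.} Discard the set $T$ selected in a container if it exceeds the weight bound of that container. We use the inequality $\Ex[\xi\one_{\mathcal B}]\le\Ex[\xi]\Pr(\mathcal B)+\sqrt{\operatorname{Var}(\xi)\Pr(\mathcal B)}$, which holds for any random variable $\xi$ and event $\mathcal B$. A container with weight bound $0$ is never discarded.

For a container of a block, $w(T)$ has mean at most $(1-\eps)\rho$ and variance at most $\eta\rho^2$. By Chebyshev's inequality, $T$ is discarded with probability at most $\eps^4$. Let $\mu=\Ex\,v(T)$, so that $\operatorname{Var}(v(T))\le\theta\mu$. The expected loss is at most $\eps^4\mu+\eps^2\sqrt{\theta\mu}\le\eps^2(2\mu+\theta)$. These losses sum to at most $3\eps^2\sum V\le9\eps\OPT$.

For an isolated knapsack, let $\xi$ be $w(T)$ divided by the remaining capacity. It has mean at most $1-\eps$ and variance at most $\eta'$. So $T$ is discarded with probability at most $\eps/\iota$. Next Fit splits $T$ into at most $2\xi+1$ configurations, which gives $g(T)\le(2\xi+1)\OPT$. The expected loss is at most $5\eps\OPT/\iota$ for each isolated knapsack.

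Remove repeated items and apply Lemma~\ref{lem:assemble}, losing at most $2\eta\sum V$. Add $R_0$. The expected value of $f$ is now at least
\[
f(R_0)+(1-1/e)\,g(S^*)-O(\eps)\OPT\ge(1-1/e-O(\eps))\OPT .
\]
A block of $k$ knapsacks uses at most $k/(1-7\eta)+3\lceil\eps k\rceil=(1+O(\eps))k$ configurations. Remove repeated items once more, and keep in each block the $k$ configurations of largest total prefix value. This loses an $O(\eps)$ fraction of the value. Rescaling $\eps$ completes the proof.
\end{proof}

\section{Hardness for Two Local Matroids}

B\'erczi and Schwarcz~\cite{BS21} showed that partitioning a set into common bases of two matroids is NP-hard. The following reduction is in the same spirit and preserves a gap.

\begin{theorem}\label{thm:hard}
Suppose that the content of each knapsack must be independent in both a graphic matroid and a partition matroid. Then there is no PTAS unless $\mathrm P=\mathrm{NP}$, even for two identical knapsacks, unit values, zero weights and no global matroid.
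\end{theorem}

\begin{proof}
We reduce from {\sc max cut} in cubic graphs, which is APX-hard~\cite{AK00}. Let the graph have $\nu$ vertices, and let $t^*$ be the least possible number of uncut edges.

For each vertex, take two disjoint copies of $K_4$. Let $\{a_j,a_j'\}$, $\{b_j,b_j'\}$ and $\{c_j,c_j'\}$ be the three perfect matchings of copy $j\in\{1,2\}$. The $12\nu$ edges of all copies are the items, and they carry the graphic matroid. Call $a_1,a_1',a_2'$ the \emph{ports} of the vertex, and assign them to its three incident edges. The partition matroid allows at most one item from each of the pairs $\{c_1,c_1'\}$, $\{c_2,c_2'\}$ and $\{b_1,a_2\}$ of a vertex, and at most one of the two ports of an edge. The other items are unrestricted.

Suppose that all twelve items of a vertex are packed. Each $K_4$ is then split into two spanning trees. Both are paths, because the complement of a star is a triangle. Each path contains a perfect matching, and $c_j$ and $c_j'$ lie in different knapsacks. So $a_j,a_j'$ lie in one knapsack and $b_j,b_j'$ lie in the other. Since $b_1$ and $a_2$ are separated, all three ports lie in the same knapsack. Conversely, the twelve items can be packed with the ports in either knapsack.

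Given a cut, pack the ports of each vertex according to its side, and drop one port of each uncut edge. This gives a solution of value $12\nu-t^*$.

Now take a solution that omits $t$ items. Place each vertex whose items are all packed on the side of its ports. Every edge between two such vertices is cut. Place the at most $t$ other vertices one at a time, each opposite to a majority of its already placed neighbors. Each of them creates at most one uncut edge, so at most $t$ edges are uncut.

A $(1-\eps)$-approximate solution therefore gives a cut within $12\eps\nu$ edges of the maximum. The maximum cut has at least $3\nu/4$ edges, so this is a $(1-16\eps)$-approximation.
\end{proof}

\section{Discussion}

With one local and one global matroid, arbitrarily many knapsacks admit an EPTAS, just as a single knapsack does. Both a second local matroid and an unbounded number of distinct local matroids make the problem APX-hard.

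Several questions remain. Our function $\varphi$ is a tower of exponentials of fixed height, and we do not know whether $2^{\mathrm{poly}(1/\eps)}$ is attainable for $K=1$. Theorem~\ref{thm:main} does not cover knapsacks that each have their own capacity and their own cardinality bound, since $K$ may then be unbounded. It would also be interesting to obtain the ratio of Theorem~\ref{thm:submodular} deterministically, or with an exponent that does not depend on $\eps$.

\begin{thebibliography}{99}\small
\bibitem{AK00} P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. \emph{Theoret. Comput. Sci.}, 2000.
\bibitem{BV14} A. Badanidiyuru and J. Vondr\'ak. Fast algorithms for maximizing submodular functions. \emph{SODA}, 2014.
\bibitem{BS21} K. B\'erczi and T. Schwarcz. Complexity of packing common bases in matroids. \emph{Math. Program.}, 2021.
\bibitem{BBGS11} A. Berger, V. Bonifaci, F. Grandoni and G. Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Math. Program.}, 2011.
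\bibitem{CCPV11} G. C\u alinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{CK05} C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.}, 2005.
\bibitem{CSZ24} C. Chekuri, J. Song and W. Zhang. Contention resolution for the $\ell$-fold union of a matroid via the correlation gap. \emph{SOSA}, 2024.
\bibitem{CVZ10} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010. See also arXiv:0909.4348.
\bibitem{CVZ11} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. \emph{SODA}, 2011.
\bibitem{DKS22} I. Doron-Arad, A. Kulik and H. Shachnai. Bin packing with partition matroid can be approximated within $o(OPT)$ bins. arXiv:2212.01025.
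\bibitem{DKS23} I. Doron-Arad, A. Kulik and H. Shachnai. An EPTAS for budgeted matroid independent set. \emph{SOSA}, 2023.
\bibitem{DKS23b} I. Doron-Arad, A. Kulik and H. Shachnai. An EPTAS for budgeted matching and budgeted matroid intersection. arXiv:2302.05681; \emph{ICALP}, 2023.
\bibitem{DKS24} I. Doron-Arad, A. Kulik and H. Shachnai. Lower bounds for matroid optimization problems with a linear constraint. \emph{ICALP}, 2024.
\bibitem{DKS24b} I. Doron-Arad, A. Kulik and H. Shachnai. An EPTAS for cardinality constrained multiple knapsack via iterative randomized rounding. \emph{APPROX}, 2024.
\bibitem{DSS26} I. Doron-Arad, H. Shachnai and G. Shmerler. Tight approximation results for matroid optimization with a linear constraint. arXiv:2609.28708, 2026.
\bibitem{FKNRS20} Y. Fairstein, A. Kulik, J. Naor, D. Raz and H. Shachnai. A $(1-e^{-1}-\eps)$-approximation for the monotone submodular multiple knapsack problem. \emph{ESA}, 2020.
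\bibitem{FKS21} Y. Fairstein, A. Kulik and H. Shachnai. Modular and submodular optimization with multiple knapsack constraints via fractional grouping. \emph{ESA}, 2021.
\bibitem{FNS11} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{FL81} W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica}, 1981.
\bibitem{FGMS11} L. Fleischer, M. X. Goemans, V. S. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. \emph{Math. Oper. Res.}, 2011.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{HL04} R. Hassin and A. Levin. An efficient polynomial time approximation scheme for the constrained minimum spanning tree problem using matroid intersection. \emph{SIAM J. Comput.}, 2004.
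\bibitem{HW23} C.-C. Huang and J. Ward. FPT-algorithms for the $\ell$-matchoid problem with a coverage objective. \emph{SIAM J. Discrete Math.}, 2023.
\bibitem{Jan09} K. Jansen. Parameterized approximation scheme for the multiple knapsack problem. \emph{SIAM J. Comput.}, 2009.
\bibitem{LOSZ20} A. Linhares, N. Olver, C. Swamy and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. \emph{Math. Program.}, 2020.
\bibitem{NW78} G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
\bibitem{Rag88} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{J. Comput. Syst. Sci.}, 1988.
\bibitem{Sch03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\end{thebibliography}

\end{document}
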